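# Shattering Determines the Approximability of Low-Rank Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport asks for the cheapest coupling of nonnegative rank at most $K$. Schmidt, Halmos and Raphael (2026) reduced it to clustering at a constant-factor loss, with different constants for three classes of costs. We determine the best approximation ratio attainable in polynomial time for *every* family of metric spaces, when the output rank may exceed $K$ by a constant factor. It equals the family's *shattering ratio*: the supremum of the multiplicative margins with which balls shatter arbitrarily large sets. One linear-programming algorithm comes arbitrarily close to this ratio for all families and all marginals. Under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm does better, even with rank $2^{(\log n)^{0.99}}K$. The ratio is $1$ for kernel costs, metrics of negative type, $L_q$ spaces with $q<\infty$, and minor-free graphs. It is $\sqrt3$ when the data points are distributions in Wasserstein space, and $3$ for general metrics. For general metrics we also find the exact threshold, $2+\gamma$, in terms of the ratio $\gamma$ of the full-rank to the low-rank optimum.

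## 1 Introduction

Optimal transport (OT) compares two probability distributions through the cheapest coupling between them. An optimal coupling of two datasets is typically a matching of individual points. Low-rank OT instead requires the coupling to be a mixture of $K$ product measures, so that it groups the two datasets while aligning them (Forrow et al., 2019; Scetbon et al., 2021).

The problem contains $K$-means and is therefore NP-hard (Scetbon & Cuturi, 2022). Practical solvers use local optimization (Scetbon et al., 2021; Halmos et al., 2024; Jawanpuria & Mishra, 2026). Schmidt et al. (2026) obtained global guarantees with *transport clustering*, which computes a Monge map and then clusters the matched pairs. Let $\gamma\le1$ be the ratio of the full-rank optimum to the rank-$K$ optimum. For uniform marginals and hard assignments, their reduction loses at most $1+\gamma$ for metrics of negative type, $1+\gamma+\sqrt{2\gamma}$ for kernel costs, and $2+\gamma$ for general metrics.

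Their lower bounds concern the Monge map alone. They leave open whether such losses belong to the method or to the problem, and which property of a cost is responsible for them.

**Contributions.** We answer both questions for algorithms that may use $O(K)$ factors and are compared with the best plan of rank $K$.

- To each family $\mathcal M$ of metric spaces we attach a number $\operatorname{sh}(\mathcal M)\in[1,3]$. We prove that it is the exact polynomial-time approximation threshold (Theorem 4.1).
- We compute this number for the standard geometries (Proposition 4.3). For kernel costs and negative type, the constant-factor loss disappears.
- For general metrics the loss cannot be removed. The threshold is exactly $2+\gamma$, and transport registration attains it (Theorem 4.4).
- For bounded costs with no triangle inequality, we determine the optimal additive error (Corollary 4.6).

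The algorithms are deterministic and satisfy arbitrary marginals exactly. Some extra rank is needed for these statements, and we do not determine the threshold at rank exactly $K$.

## 2 Background

**Optimal Transport.** Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_m\}$ lie in a metric space, with repetitions allowed. They carry positive rational probability vectors $\mathbf a$ and $\mathbf b$. Algorithms receive the *distance matrix* $D_{ij}=d(x_i,y_j)$. Taking shortest paths shows that a nonnegative matrix is a distance matrix exactly when
$$D_{ij}\le D_{ij'}+D_{i'j'}+D_{i'j}\qquad\text{for all }i,i',j,j'.\tag{1}$$

Fix an integer $p\ge1$ and put $C_{ij}=D_{ij}^p$. Let $\Pi(\mathbf a,\mathbf b)$ be the set of couplings, and define
$$\operatorname{cost}(P)=\langle C,P\rangle^{1/p},\qquad W=\min_{P\in\Pi(\mathbf a,\mathbf b)}\operatorname{cost}(P).$$
A ratio $\rho$ for $\operatorname{cost}$ is a ratio $\rho^p$ for $\langle C,P\rangle$. Kernel costs are the case of Hilbert space with $p=2$.

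**Low-rank Optimal Transport.** The nonnegative rank of a coupling $P$, which we simply call its rank, is the least number of terms in a decomposition
$$P=\sum_\tau \frac{\mathbf q^\tau(\mathbf r^\tau)^\top}{g_\tau},\qquad \mathbf q^\tau,\mathbf r^\tau\ge0,\qquad g_\tau=\|\mathbf q^\tau\|_1=\|\mathbf r^\tau\|_1 .\tag{2}$$
Write $\mathrm{OPT}_K$ for the least cost at rank at most $K$. When $n=m$ and the marginals are uniform, a plan is *hard* if each point belongs to one term. The terms are then called blocks.

**Clustering with Extra Centers.** Allowing a constant factor more centers is the usual bicriteria relaxation for $K$-median (Lin & Vitter, 1992) and $K$-means (Makarychev et al., 2016). Combinatorial dimensions have served as sufficient conditions for efficient clustering (Feldman & Langberg, 2011; Abbasi et al., 2023). The closest exact threshold we know is that of Cheng et al. (2026), who show that $3$ is optimal for fair $K$-means in fixed dimension. Their result concerns a center-based objective with exactly $K$ centers.

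**Dense Subgraphs.** The Almost-Exponential Time Hypothesis (Almost-ETH) states that for no $\xi>0$ can 3SAT on $N$ variables be decided in time $O(2^{N^{1-\xi}})$. We use Theorem 1 of the October 2026 revision of Manurangsi (2017), which requires only this weakening of ETH.

**Theorem 2.1 (Manurangsi).** *Fix $\xi\in(0,1)$ and let $\delta=2^{-(\log N)^{1-\xi}}$. Under Almost-ETH, no polynomial-time algorithm, given an $N$-vertex graph $G$ and $k\le N$, distinguishes the case that $G$ has a $k$-clique from the case that every $k$ vertices span at most $\delta\binom k2$ edges.*

## 3 Envelope Clustering

Transport clustering fixes a correspondence before it forms any cluster. We choose the two together in one linear program. This requires linear substitutes for the rank and for the cost of a term.

**Fractional rank.** A decomposition (2), with any number of terms, has *fractional rank at most $K$* if there are weights $z_\tau\in[0,1]$ with
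$$\mathbf q^\tau\le z_\tau\mathbf a,\qquad \mathbf r^\tau\le z_\tau\mathbf b,\qquad \sum_\tau z_\tau\le K.\tag{3}$$
These are the opening constraints of facility location, imposed on both datasets.

**Envelopes.** The cost of a term is bilinear. It has a linear upper bound once we know an upper bound, or *envelope*, for the average cost from its source points to every $y\in Y$. We list candidate envelopes by enumerating small samples, following the exhaustive sampling idea of Inaba et al. (1994) and Arora et al. (1995).

Given $\rho\ge1$ and $\eta\in(0,\frac12]$, put $\kappa=\rho\frac{1+\eta}{1-\eta}$. For each tuple $\tau=(\tau_0,\dots,\tau_t)\in X^{t+1}$, define
$$H_\tau(y)=\frac{\kappa^p}{t}\sum_{l=1}^t d(\tau_l,y)^p+\eta\, d(\tau_0,y)^p .$$
The program has nonnegative variables $\mathbf q^\tau,\mathbf r^\tau,g_\tau,z_\tau,w_\tau$:
$$\begin{aligned}
\min\ \ &\sum_\tau\Big(\sum_j H_\tau(y_j)\,r^\tau_j+w_\tau\Big)\\
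\text{s.t.}\ \ &\sum_\tau\mathbf q^\tau=\mathbf a,\quad \sum_\tau\mathbf r^\tau=\mathbf b,\quad \|\mathbf q^\tau\|_1=\|\mathbf r^\tau\|_1=g_\tau,\quad z_\tau\le 1,\quad (3),\\
&\sum_i q^\tau_iC_{ij}\le g_\tau H_\tau(y_j)+w_\tau\qquad\text{for all }\tau,j.
\end{aligned}\tag{4}$$

Discard the terms with $g_\tau=0$. Multiply the last constraint by $r^\tau_j/g_\tau$ and sum over $j$ and $\tau$. This shows that the plan (2) has $\langle C,P\rangle$ at most the objective value.

> **Algorithm 1: Envelope Clustering**
>
> **Input:** $D,\mathbf a,\mathbf b,K$ and parameters $\rho,\eta,t,B$.
>
> **Step 1 (Relax).** Solve (4).
>
> **Step 2 (Sparsify).** Divide each dataset into at most $2K$ cells. Reweight the terms so that at most $(B+12)K$ survive, preserving the cost and the mass of every cell.
>
> **Step 3 (Register).** Restore the marginals by composing with transport plans inside the cells.
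>
> **Output:** The resulting factors.

The proof of Proposition A.5 specifies Steps 2 and 3, which work in every metric space. The geometry matters only in how well a sample of constant size predicts an envelope.

## 4 Theoretical Results

**The approximation threshold.** Proofs are deferred to the appendix.

For $\rho\ge1$, call a set $I$ of rows of $D$ *$\rho$-shattered* if there is an $s>0$ such that every $J\subseteq I$ has a column $j$ with
$$D_{ij}\le s\ \ (i\in J),\qquad D_{ij}>\rho s\ \ (i\in I\setminus J).$$
Let $v_\rho(D)$ be the largest size of such a set. For a family $\mathcal M$ of metric spaces, let $v_\rho(\mathcal M)$ be the supremum of $v_\rho(D)$ over its distance matrices. The *shattering ratio* is
$$\operatorname{sh}(\mathcal M)=\inf\{\rho\ge1:\ v_\rho(\mathcal M)<\infty\}.$$
Inequality (1) gives $v_3(D)\le1$, so $\operatorname{sh}(\mathcal M)\le3$.

Distances in $\mathcal M$ may be irrational, so we allow finite precision. An *$\eta$-instance* of $\mathcal M$ has a rational distance matrix $D$ with $D'\le D\le(1+\eta)D'$, where $D'$ is a positive multiple of a distance matrix from $\mathcal M$.

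**Theorem 4.1.** *Let $\mathcal M$ be any family of metric spaces and $p\ge1$ any integer.*

*(i) For every $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm returns, on every $\varepsilon$-instance, a plan $P\in\Pi(\mathbf a,\mathbf b)$ of rank $O_p(\varepsilon^{-2p})K$ with*
$$\operatorname{cost}(P)\le(1+\varepsilon)^3\operatorname{sh}(\mathcal M)\,\mathrm{OPT}_K .$$

*(ii) Assume Almost-ETH. Let $1\le\rho<\operatorname{sh}(\mathcal M)$, $\eta>0$ and $\xi\in(0,1)$. No polynomial-time algorithm returns, on every $\eta$-instance, a plan of rank at most $2^{(\log n)^{1-\xi}}K$ and cost at most $\rho\,\mathrm{OPT}_K$. This holds already for $n=m$ and uniform marginals, and also against the best hard plan with at most $K$ blocks.*

Here $K$ is part of the input, and the rank factor in (i) does not depend on $\mathcal M$. Part (i) follows from a guarantee for individual matrices.

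**Theorem 4.2.** *Fix $p$, $v$, a rational $\rho\ge1$ and $\varepsilon\in(0,1)$. There are constants $\eta$ and $t$ such that Algorithm 1 with $B=\lceil(48/\varepsilon)^{2p}\rceil$ returns a plan of cost at most $(1+\varepsilon)\rho\,\mathrm{OPT}_K$ whenever $v_\rho(D)\le v$.*

*With $\rho=1$ and $t=O_{p,\varepsilon}(\log 2m)$, its cost is at most $(1+\varepsilon)\mathrm{OPT}_K$ for every $D$.*

When $n=m$ and the marginals are uniform, the output can be made hard at no extra cost by tripling its rank (Lemma A.6). Both halves of Theorem 4.1 therefore apply to the co-clustering problem of Schmidt et al.

**Values of the threshold.**

**Proposition 4.3.** *The shattering ratios of the following families are as shown.*

| Family | $\operatorname{sh}$ |
|---|---|
| Hilbert spaces (kernel costs); metrics of negative type | $1$ |
| $L_q$ spaces of any dimension, for fixed $1\le q<\infty$ | $1$ |
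| Metrics of bounded doubling dimension | $1$ |
| Weighted graphs excluding a fixed minor | $1$ |
| The Wasserstein space $(\mathcal P_2(\mathbb R^k),W_2)$, $k\ge3$ | $\sqrt3$ |
| Snowflakes $d^\theta$ of all metrics, for fixed $0<\theta\le1$ | $3^\theta$ |
| All metrics; unweighted graphs; $\ell_\infty$ | $3$ |

Thus every number in $[1,3]$ is the threshold of some geometry.

**The role of transport registration.** For general metrics, the constant $2+\gamma$ of Schmidt et al. turns out to be a barrier for all efficient algorithms. Their Kantorovich registration, combined with our rounding, reaches it for arbitrary marginals.

**Theorem 4.4.** *(i) For every distance matrix, one can compute a plan of rank $O_p(\varepsilon^{-2p})K$ and cost at most $(1+\varepsilon)(2\,\mathrm{OPT}_K+W)$, in time polynomial in the input size and $1/\varepsilon$.*

*(ii) Assume Almost-ETH. Let $\gamma\in[0,1]$, $\rho<2+\gamma$ and $\xi\in(0,1)$. No polynomial-time algorithm returns a plan of rank at most $2^{(\log n)^{1-\xi}}K$ and cost at most $\rho\,\mathrm{OPT}_K$ on all instances with $W\le\gamma\,\mathrm{OPT}_K$.*

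For kernel costs, on the other hand, extra clusters do not bring Monge registration to the threshold.

**Proposition 4.5.** *For every $\zeta\in(0,1)$ and even $n$, there is a squared Euclidean instance with a hard rank-two plan satisfying $\langle C,P\rangle=2$, on which every clustering of the Monge pairs into $R$ blocks has $\langle C,P\rangle\ge3-\zeta-2R/n$.*

**Arbitrary bounded costs.** Let $\mathcal C$ be any family of cost matrices with entries in $[0,1]$. Define shattering with $s+\Delta$ in place of $\rho s$. Let $\operatorname{gap}(\mathcal C)$ be the infimum of the $\Delta\ge0$ for which shattered sets have bounded size. Inputs are rational matrices within $\varepsilon$ of a member of $\mathcal C$ in every entry.

**Corollary 4.6.** *For fixed $\varepsilon\in(0,1)$, one can compute in polynomial time a plan of rank $O(\varepsilon^{-4})K$ whose value $\langle C,P\rangle$ exceeds the rank-$K$ optimum by at most $\operatorname{gap}(\mathcal C)+O(\varepsilon)$. Under Almost-ETH, no additive error in $[0,\operatorname{gap}(\mathcal C))$ is attainable in polynomial time, even with the rank allowed in Theorem 4.1(ii).*

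**Complexity Analysis.** Algorithm 1 runs in time polynomial in $n^{t}$ and the input size. The exponent is large, and we make no claim of practical efficiency.

By Theorem 4.2, the bicriteria problem has a quasi-polynomial approximation scheme in every metric space. The lower bounds therefore cannot be strengthened to NP-hardness unless NP has quasi-polynomial algorithms.

The extra rank in Theorem 4.1(i) cannot be dropped unless P = NP. Euclidean space has shattering ratio $1$, while Euclidean $K$-means is APX-hard (Awasthi et al., 2015).

## Impact Statement

This work is theoretical and uses no data.

## A Appendix

### A.1 Sampling at the shattering ratio

A partial function takes values in $\{0,1,\star\}$. A class of partial functions shatters a set if it realizes every $0/1$ pattern on that set. The first lemma and its proof are due to Alon et al. (2021).

**Lemma A.1.** *Suppose a class $\mathcal H$ of partial functions on $N$ points shatters no set of size greater than $v$. Then there is a list of at most $(N+1)^{v\log_2(N+1)}$ total functions such that each $h\in\mathcal H$ agrees with one of them wherever $h\ne\star$.*

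*Proof.* Let $S(\mathcal H)\le(N+1)^v$ count the shattered sets, and let $\mathcal H_{i,e}=\{h\in\mathcal H:h(i)=e\}$. A set shattered by $\mathcal H_{i,0}$ or $\mathcal H_{i,1}$ omits $i$. If both shatter it, then $\mathcal H$ also shatters its union with $\{i\}$. Hence $S(\mathcal H)\ge S(\mathcal H_{i,0})+S(\mathcal H_{i,1})$.

Given $h$, start with $\mathcal H'=\mathcal H$ and visit the points in order. At $i$, predict the label $e$ maximizing $S(\mathcal H'_{i,e})$, with ties going to $0$. If $h(i)=1-e$, output $1-e$ and replace $\mathcal H'$ by $\mathcal H'_{i,1-e}$. Otherwise output $e$.

Each replacement at least halves $S(\mathcal H')$, and $h$ stays in $\mathcal H'$. So there are at most $v\log_2(N+1)$ replacements, and their positions determine the output. ∎

The next lemma loses nothing in the margin $\rho$, which is what makes our threshold exact. This use of partial concepts follows Dwork et al. (2025) and Aiyer et al. (2026).

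**Lemma A.2.** *Let $v_\rho(D)\le v$, let $s,\theta>0$, and let $t\ge2/\theta^2$. Let $\hat\alpha$ be the empirical measure of $t$ independent samples from a distribution $\alpha$ on $X$. Except with probability $2(2t+1)^{v\log_2(2t+1)}e^{-\theta^2t/8}$,*
$$\alpha\{d(\cdot,y)>\rho s\}\le\hat\alpha\{d(\cdot,y)>s\}+\theta\qquad\text{for all }y\in Y.\tag{5}$$

*Proof.* Let $\hat\alpha'$ be an independent copy of $\hat\alpha$. If (5) fails at $y$, then by Chebyshev's inequality, with conditional probability at least $\frac12$,
$$\hat\alpha'\{d(\cdot,y)>\rho s\}-\hat\alpha\{d(\cdot,y)>s\}>\theta/2.$$

Each $y$ defines a partial function that is $0$ at distance at most $s$ and $1$ at distance greater than $\rho s$. Condition on the $t$ unordered pairs of corresponding samples, and apply Lemma A.1 to their points. The displayed event implies $\hat\alpha'(f)-\hat\alpha(f)>\theta/2$ for a listed function $f$.

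The orders within the pairs are independent and uniform. By Hoeffding's inequality, each $f$ satisfies this with probability at most $e^{-\theta^2t/8}$. A union bound completes the proof. ∎

Distances are unbounded, and a sample can miss rare points that carry much of the cost. The variable $w$ accounts for these points.

**Lemma A.3.** *For $\eta\in(0,\frac12]$ there is a $t=t(p,v,\eta)$ with the following property. If $v_\rho(D)\le v$, then for all distributions $\alpha$ on $X$ and $\beta$ on $Y$ there are $\tau\in X^{t+1}$ and $w\ge0$ such that*
$$\mathbb E_{x\sim\alpha}\,d(x,y)^p\le H_\tau(y)+w\qquad\text{for all }y\in Y,\tag{6}$$
$$\mathbb E_\beta H_\tau+w\le(1+O_p(\eta))\,\rho^p\,\mathbb E_{\alpha\otimes\beta}\,d^p.\tag{7}$$
*For arbitrary $D$, the same holds with $\rho=1$ and $t=O_{p,\eta}(\log 2m)$.*

*Proof.* If $\mathbb E_{\alpha\otimes\beta}d^p=0$, then $\alpha$ sits at one location. Put every $\tau_l$ there and take $w=0$. Otherwise rescale so that $\mathbb E_{\alpha\otimes\beta}d^p=1$.

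Choose $\tau_0\in X$ with $\mathbb E_\beta d(\tau_0,y)^p\le1$. Minkowski's inequality gives $\mathbb E_\alpha d(x,\tau_0)^p\le2^p$. Fix $A\ge1$ such that $(u+u')^p\le(1+\eta)u^p+Au'^p$ for all $u,u'\ge0$. Then fix $R$ with $A(2/R)^p\le\eta$.

*Far points.* Let $F=\{x:d(x,\tau_0)>R\}$, so that $A\alpha(F)\le\eta$. Put
$$c_F=\mathbb E_{\alpha\otimes\beta}[d(x,y)^p1_F(x)],\qquad w_0=\mathbb E_\alpha[d(x,\tau_0)^p1_F(x)].$$
Two applications of the triangle inequality give
$$w_0\le(1+\eta)c_F+\eta,\qquad \mathbb E_\alpha[d(x,y)^p1_F(x)]\le(1+\eta)w_0+\eta\,d(\tau_0,y)^p.\tag{8}$$

*The sample.* Let $\alpha^\circ$ be $\alpha$ conditioned on $X\setminus F$, and let $h(y)=\mathbb E_{\alpha^\circ}d(x,y)^p$. Then $\mathbb E_\beta h\le(1-c_F)/(1-\eta)$.

Draw $\tau_1,\dots,\tau_t$ independently from $\alpha^\circ$. Call their empirical measure $\hat\alpha$, and put $\hat h(y)=\mathbb E_{\hat\alpha}d(x,y)^p$. By Markov's inequality, with probability at least $\eta/(1+\eta)$,
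$$\mathbb E_\beta\hat h\le(1+\eta)\,\mathbb E_\beta h.\tag{9}$$

Set $M=R+R/\eta$ and $\theta=\eta/M^p$. Consider the thresholds $s=\eta(1+\eta)^k\le(1+\eta)M$, for integers $k\ge0$. Their number depends only on $p$ and $\eta$. For large $t=t(p,v,\eta)$, Lemma A.2 gives (5) for $\alpha^\circ$ at all these thresholds, with failure probability below $\eta/(1+\eta)$. For arbitrary $D$ and $\rho=1$, Hoeffding's inequality and a union bound over $Y$ give the same conclusion with $t=O_{p,\eta}(\log 2m)$. Fix a sample for which both (5) and (9) hold.

*The envelope.* We claim that $h(y)\le\kappa^p(\hat h(y)+2\eta)$ for every $y$.

If $d(\tau_0,y)\ge R/\eta$, every $x\notin F$ has $d(x,y)$ within a factor $1\pm\eta$ of $d(\tau_0,y)$. Hence $h(y)\le\kappa^p\hat h(y)$.

Otherwise $d(x,y)\le M$ for all $x\notin F$. For $s\in[\eta,M]$, apply (5) at a threshold in $[s,(1+\eta)s]$. This gives $\alpha^\circ\{d(\cdot,y)>\kappa s\}\le\hat\alpha\{d(\cdot,y)>s\}+\theta$. Therefore
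$$h(y)=\kappa^p\int_0^M ps^{p-1}\alpha^\circ\{d(\cdot,y)>\kappa s\}\,ds\le\kappa^p\big(\eta^p+\hat h(y)+\theta M^p\big),$$
which proves the claim.

Take $w=(1+\eta)w_0+2\eta\kappa^p$. The claim and (8) give (6). By (8) and (9),
$$\mathbb E_\beta H_\tau+w\le\kappa^p\tfrac{1+\eta}{1-\eta}(1-c_F)+(1+\eta)^2c_F+3\eta+2\eta\kappa^p.$$
Since $0\le c_F\le1$, this proves (7). ∎

### A.2 Approximation guarantees

The next lemma is a deterministic second-moment version of the sub-isotropic rounding of Bansal (2019).

**Lemma A.4.** *Given $\lambda^0\in[0,1]^T$, Euclidean vectors $V_1,\dots,V_T$, and $k$ linear functionals on $\mathbb R^T$, there is a $\lambda\in[0,1]^T$ with at most $2k$ fractional coordinates such that every functional agrees on $\lambda$ and $\lambda^0$, and*
$$\Big\|\sum_\tau(\lambda_\tau-\lambda^0_\tau)V_\tau\Big\|^2\le2\sum_\tau\lambda^0_\tau(1-\lambda^0_\tau)\|V_\tau\|^2 .$$
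*It is computable in polynomial time when $\lambda^0$, the functionals and the Gram matrix are rational.*

*Proof.* Define
$$\Psi(\lambda)=\Big\|\sum_\tau(\lambda_\tau-\lambda^0_\tau)V_\tau\Big\|^2+2\sum_\tau\lambda_\tau(1-\lambda_\tau)\|V_\tau\|^2,$$
and start at $\lambda^0$. Suppose the set $F$ of fractional coordinates has $|F|>2k$. On $\mathbb R^F$, the quadratic part of $\Psi$ is
$$\mathcal Q(u)=\Big\|\sum u_\tau V_\tau\Big\|^2-2\sum u_\tau^2\|V_\tau\|^2.$$

After normalizing the nonzero vectors, the Gram matrix has trace at most $|F|$. So at most $|F|/2$ of its eigenvalues exceed $2$, and $\mathcal Q\le0$ on a subspace of dimension at least $|F|/2>k$. That subspace contains a nonzero $u$ annihilated by all the functionals.

Along $u$ the function $\Psi$ is concave. Hence $\Psi$ does not increase at one of the two endpoints of the segment inside the cube. Move to that endpoint, which makes another coordinate integral. After at most $T$ moves, $|F|\le2k$ and $\Psi(\lambda)\le\Psi(\lambda^0)$, as required.

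A suitable $u$ is found by diagonalizing $\mathcal Q$ on the common kernel by rational elimination. It depends only on $F$ and the input, so bit lengths stay polynomial. ∎

**Proposition A.5.** *Given a decomposition of $P\in\Pi(\mathbf a,\mathbf b)$ of fractional rank at most $K$ and an integer $B\ge1$, one can compute in polynomial time a plan in $\Pi(\mathbf a,\mathbf b)$ of rank at most $(B+12)K$ and cost at most $(1+16B^{-1/(2p)})\operatorname{cost}(P)$.*

*Proof.* Put $c=\langle C,P\rangle$, $\delta_i=\sum_jP_{ij}C_{ij}/a_i$ and $\delta'_j=\sum_iP_{ij}C_{ij}/b_j$. Then $\sum_i a_i\delta_i=\sum_j b_j\delta'_j=c$.

*Cells.* We use filtering in the manner of Lin and Vitter. Let $u_j=\sum_\tau z_\tau r^\tau_j/g_\tau$. By (3), $P_{ij}\le a_iu_j$ and $\sum_ju_j\le K$. By Markov's inequality, the set $J_i=\{j:C_{ij}\le2\delta_i\}$ carries at least half of row $i$. Hence $u(J_i)\ge\frac12$.

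Scan the rows by increasing $\delta_i$. If $J_i$ meets the set of an earlier center, assign $i$ to that center. Otherwise make $i$ a center. The centers have disjoint sets, so there are at most $2K$ cells. Each $x_i$ lies within $2(2\delta_i)^{1/p}$ of its center. Thus two points of the same cell satisfy
$$d(x_i,x_{i'})^p\le4^p(\delta_i+\delta_{i'}).\tag{10}$$
Partition $Y$ in the same way.

*Sparsification.* Put $\lambda^0_\tau=\min(1,Bz_\tau)$. Let $P(\lambda)$ be (2) with term $\tau$ multiplied by $\lambda_\tau/\lambda^0_\tau$. Apply Lemma A.4 to the vectors
$$V_\tau=\frac1{\lambda^0_\tau}\Big(\big(q^\tau_i\sqrt{\delta_i/a_i}\big)_i,\ \big(r^\tau_j\sqrt{\delta'_j/b_j}\big)_j\Big).$$
Preserve $\sum_\tau\lambda_\tau$, the value $\langle C,P(\lambda)\rangle$, and the mass of every cell. These are at most $4K+2$ functionals. The resulting $P'=P(\lambda)$ has $\langle C,P'\rangle=c$, and its number of terms is at most $BK+8K+4\le(B+12)K$.

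If $\lambda^0_\tau<1$, then $\lambda^0_\tau=Bz_\tau$, and (3) gives
$$\lambda^0_\tau\|V_\tau\|^2\le\frac1B\Big(\sum_i\delta_iq^\tau_i+\sum_j\delta'_jr^\tau_j\Big).$$
These bounds sum to at most $2c/B$. So the first marginal $\mathbf a'$ of $P'$ satisfies $\sum_i\delta_i(a'_i-a_i)^2/a_i\le4c/B$. By Cauchy–Schwarz,
$$\sum_i\delta_i|a'_i-a_i|\le2c/\sqrt B.\tag{11}$$
The analogous bound holds for the second marginal $\mathbf b'$.

*Registration.* Couple $\mathbf a'$ with $\mathbf a$ by leaving mass $\min(a_i,a_i')$ at $x_i$ and matching surplus to deficit inside each cell. This is possible because the cell masses agree. By (10) and (11), this coupling costs at most
$$\big(4^p\cdot2c/\sqrt B\big)^{1/p}\le8B^{-1/(2p)}c^{1/p}.$$

Do the same on $Y$, and apply the two resulting Markov kernels independently to the coordinates of $P'$. Product measures remain product measures, so the rank does not increase. The marginals become $\mathbf a$ and $\mathbf b$, and Minkowski's inequality gives the cost bound. ∎

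*Proof of Theorem 4.2.* Write an optimal plan as $\sum_{k\le K}g_k\,\alpha_k\otimes\beta_k$. Apply Lemma A.3 to each term to obtain $\tau^{(k)}$ and $w^{(k)}$.

For each tuple $\tau$, let $\mathbf q^\tau$, $\mathbf r^\tau$ and $w_\tau$ be the sums of $g_k\alpha_k$, $g_k\beta_k$ and $g_kw^{(k)}$ over the $k$ with $\tau^{(k)}=\tau$. Set $z_\tau=1$ on the tuples that occur, and $z_\tau=0$ elsewhere.

By (6) this is feasible for (4). By (7) its value is at most $(1+O_p(\eta))\rho^p\,\mathrm{OPT}_K^p$. For small $\eta$, Step 1 therefore yields cost at most $(1+\varepsilon/3)\rho\,\mathrm{OPT}_K$. Proposition A.5 loses a further factor of at most $1+\varepsilon/3$. ∎

*Proof of Theorem 4.1(i).* Choose a rational $\rho$ with $(1+\varepsilon)\operatorname{sh}(\mathcal M)<\rho\le(1+\varepsilon)^2\operatorname{sh}(\mathcal M)$. Every $\varepsilon$-instance satisfies $v_\rho(D)\le v_{\rho/(1+\varepsilon)}(\mathcal M)<\infty$. Apply Theorem 4.2. ∎

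*Proof of Theorem 4.4(i).* Minimize $\langle C,P\rangle$ over $P\in\Pi(\mathbf a,\mathbf b)$ and $u\in[0,1]^m$, subject to $P_{ij}\le a_iu_j$ and $\sum_j u_j\le K$. A plan $\sum_{k\le K}g_k\,\alpha_k\otimes\beta_k$ is feasible with $u_j=\min(1,\sum_k\beta_k(j))$. So the minimizer has $\operatorname{cost}(P)\le\mathrm{OPT}_K$.

Let $P^*$ be an optimal full-rank plan. Let $\mathbf q^j$ be column $j$ of $P$, and register it by setting $\mathbf r^j=(P^*)^\top\operatorname{diag}(1/\mathbf a)\,\mathbf q^j$. These terms form a coupling of $\mathbf a$ and $\mathbf b$, and they satisfy (3) with $z_j=u_j$.

To sample from this coupling, draw $j\sim\mathbf b$, then $x$ and $x'$ independently from $\mathbf q^j/b_j$, then $y\sim P^*(\cdot\mid x')$, and output $(x,y)$. We have
$$d(x,y)\le d(x,y_j)+d(x',y_j)+d(x',y).$$
The three pairs on the right have laws $P$, $P$ and $P^*$. Hence the cost is at most $2\,\mathrm{OPT}_K+W$. Apply Proposition A.5. ∎

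**Lemma A.6.** *If $n=m$ and the marginals are uniform, a plan with $R$ terms can be converted in polynomial time into a hard plan with at most $3R$ blocks and no greater cost.*

*Proof.* With the masses $g_\tau$ fixed, $\langle C,P\rangle$ is linear in each factor. Replace first one factor and then the other by an optimal vertex of its transportation polytope. A vertex has at most $n+R-1$ nonzero entries, so fewer than $R$ points on each side are split between terms.

The unsplit points form classes $X_k$ and $Y_k$. The new plan $P$ vanishes on $X_k\times Y_l$ for $k\ne l$. It is invariant under the group $\mathfrak G$ of permutations within classes.

Decompose $nP$ into permutations by Birkhoff's theorem. For each permutation $\pi$ that occurs, form a hard plan $P_\pi$ as follows. Every matched pair containing a split point is its own block. For each $k$, the remaining points of $X_k$ and $Y_k$, which $\pi$ matches to one another, form one block. There are at most $3R$ blocks.

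The plan $P_\pi$ is an average of $\mathfrak G$-images of the plan of $\pi$. Hence $P=\mathbb E[\sigma P_\pi]$, with $\pi$ drawn from the decomposition and $\sigma$ uniform in $\mathfrak G$. Fix $\pi$, and then the values of $\sigma$ one at a time, without increasing the conditional expectation of $\langle C,\sigma P_\pi\rangle$. These expectations are computed entry by entry. ∎

### A.3 Lower bounds

We first show that a family which shatters large sets contains, approximately, every matrix with two suitable values.

**Lemma A.7.** *Color the entries of a family of matrices with finitely many colors, each designated low or high. Suppose that for every $N$, the columns of some matrix realize all low/high patterns on $N$ rows. Then there are a low color $e$ and a high color $f$ such that, for every $N$, the columns of some matrix realize all of $\{e,f\}^N$ on $N$ rows.*

*Proof.* For each pair $(e,f)$, view the columns as partial functions, with value $0$ on color $e$ and $1$ on color $f$. If the conclusion fails, there is a $v$ such that none of these classes shatters more than $v$ rows.

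On $N$ rows, Lemma A.1 assigns each column a completion $h_{e,f}$ for each pair. Entry $i$ is low exactly when some $e$ has $h_{e,f}(i)=0$ for all $f$. So the completions determine the low/high pattern. There are then only $2^{O(\log^2N)}$ patterns, a contradiction for large $N$. ∎

Next we spread one clique into a near-partition by cliques, without creating dense pieces when there were none. Call a pair of vertices *close* if they are equal or adjacent.

**Lemma A.8.** *Fix a rational $\theta\in(0,1)$. From an $N$-vertex graph $G$ and $k\le N$, one can construct in polynomial time a graph $\Gamma$ on $n\in[N^4,16N^4]$ vertices and an integer $K\le(2+1/\theta)n/k$. Couplings of the uniform measure on $\Gamma$ with itself then satisfy the following.*

*(a) If $G$ has a $k$-clique, some hard plan with at most $K$ blocks puts mass at least $1-\theta$ on close pairs.*

*(b) Suppose every $k$ vertices of $G$ span at most $\delta\binom k2$ edges, where $k^{-2}\le\delta\le2^{-8}$. Then every plan of rank at most $\delta^{-1/8}K$ puts mass $O_\theta(\delta^{1/16})$ on close pairs.*

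*Proof.* Choose a prime $\ell\in[N,2N]$, and pad $G$ with isolated vertices so that its vertex set is $\mathbb F_\ell$. The vertex set of $\Gamma$ is $\mathbb F_\ell^4$.

For $s\in\mathbb F_\ell$, put $m_s=(1,s,s^2,s^3)$. By a *line* we mean a coset of some $\mathbb F_\ell m_s$. On each line of direction $m_s$, place a copy of $G$ through the bijection $u\mapsto u_1-s$. These are all the edges of $\Gamma$. Set $T=\lceil\ell/(\theta k)\rceil$ and $K=T\ell^3+1$.

Any four distinct directions are linearly independent. This has three consequences:

- Two distinct points lie on at most one line.
- If they lie on a line, all their common neighbors lie on that line.
- Otherwise they have at most two common neighbors, since their difference is a combination of two directions in at most one way.

*(a)* Let $S$ be a $k$-clique. For each $s$, the lines of direction $m_s$ partition $\{u:u_1\in S+s\}$ into $\ell^3$ cliques. A random choice of $T$ shifts $s$ leaves an expected fraction $(1-k/\ell)^T\le\theta$ of the vertices uncovered, so some choice leaves at most that fraction.

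Assign each covered vertex to one chosen clique containing it, and put the uncovered vertices in one further part. Coupling each part with itself gives the required plan.

*(b)* Put $\Lambda=\delta^{-1/4}\ge4$, and note that $k\ge\delta^{-1/2}\ge16$. The terms of mass below $k/(\Lambda n)$ have total mass $O_\theta(\delta^{1/8})$. Every other term is a multiple of $\alpha\otimes\beta$, where all atoms of $\alpha$ and $\beta$ are at most $\Lambda/k\le\delta^{1/4}$.

Draw $u\sim\alpha$ and $v\sim\beta$ independently. Then $\Pr[u=v]\le\delta^{1/4}$. Let $e$ be the probability that $u$ and $v$ are adjacent. Let $e_L$ be the probability that they are adjacent and both lie on the line $L$, so that $e=\sum_Le_L$.

Restricted to $L$, each of $(k/\Lambda)\alpha$ and $(k/\Lambda)\beta$ is a convex combination of indicators of sets of size at most $\lceil k/\Lambda\rceil\le k/2$. Two such sets together have at most $k$ vertices, and so at most $\delta k^2$ ordered adjacent pairs. Hence $e_L\le\Lambda^2\delta$.

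Let $(u',v')$ be an independent copy of $(u,v)$. By Cauchy–Schwarz applied twice, $e^4$ is at most the probability that $v$ and $v'$ are both common neighbors of $u$ and $u'$. Split this event into three cases: $u=u'$; the points $u,u'$ lie on no common line; or they are distinct points of a line. We obtain
$$e^4\le\frac\Lambda k+\Big(\frac{2\Lambda}k\Big)^2+\sum_Le_L^2\le\delta^{1/4}+4\delta^{1/2}+\delta^{1/2}\le6\delta^{1/4}.$$
Summing over the terms proves (b). ∎

*Proof of Theorem 4.1(ii).* Fix a rational $\rho_1$ with $\rho<\rho_1<\operatorname{sh}(\mathcal M)$. For each $N$, take $N+1$ rows that are $\rho_1$-shattered, and rescale so that $s=1$. Keep the first $N$ rows, and the witnessing columns that are low on the last row. One of these columns is low on every row, so by (1) all kept entries are at most $3$.

Cover $[0,1]$ and $[\rho_1,3]$ by intervals of a small rational length $\zeta$, starting at $0$ and $\rho_1$. Use the intervals as low and high colors. Lemma A.7 yields intervals $[u,u+\zeta]$ and $[u',u'+\zeta]$, with $u\le1$ and $u'\ge\rho_1$, in which every two-valued pattern is realized.

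Applying (1) to a $2\times2$ pattern with one high entry gives $u'\le3(u+\zeta)$. In particular $u\ge\frac13-\zeta$. Put $\omega=u'/(u+\zeta)$. For small $\zeta$ we have $\rho<\omega\le3$, and *every* matrix with entries in $\{1,\omega\}$ is an $\eta$-instance of $\mathcal M$.

Choose $\theta$ with $\rho^p(1+3^p\theta)<\omega^p$. Take $(G,k)$ from Theorem 2.1, with $\xi/2$ in place of $\xi$. We may assume $k\ge2$. We may also assume $\delta k^2\ge1$, since otherwise the sparse case has no edges and is easily recognized. Apply Lemma A.8, and let $D$ be $1$ on close pairs and $\omega$ elsewhere.

If $G$ has a $k$-clique, some hard plan with at most $K$ blocks has $\langle C,P\rangle\le1+3^p\theta$. The supposed algorithm then returns a value at most $\rho^p(1+3^p\theta)$.

In the sparse case, note that $2^{(\log n)^{1-\xi}}\le\delta^{-1/8}$ for large $N$. So every permitted output has value at least $(1-o(1))\omega^p$. The algorithm would distinguish the two cases, contrary to Theorem 2.1. ∎

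*Proof of Theorem 4.4(ii).* Choose a rational $\gamma'\in[0,\gamma]$ with $2+\gamma'>\rho$, and with $\gamma'<\gamma$ unless $\gamma=0$. In the same reduction, let $D_{uv}$ be $\gamma'$ if $u=v$, $1$ if $u$ and $v$ are adjacent, and $2+\gamma'$ otherwise.

Inequality (1) is trivial when $i=i'$ or $j=j'$. In the remaining cases, if at most one term on its right is diagonal, the right side is at least $2+\gamma'$. If two are diagonal, they are the outer terms, and the middle term is $D_{ji}=D_{ij}$. So $D$ is a distance matrix.

We have $W\le\gamma'$. Each term of a plan puts mass at most $1/n$ on the diagonal, so $\mathrm{OPT}_K^p\ge1-K/n=1-o(1)$. Thus $W\le\gamma\,\mathrm{OPT}_K$ for large $N$. The preceding gap argument now applies with $\omega=2+\gamma'$. ∎

*Proof of Proposition 4.5.* Take signs $s_1,\dots,s_n$ summing to zero, orthonormal vectors $e_i$, and $\lambda$ with $4\lambda^2=2-2\zeta$. Put $x_i=(e_i,s_i\lambda)$ and $y_i=(e_i,-s_i\lambda)$. Then
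$$C_{ij}=2\cdot1[i\ne j]+(2-2\zeta)\,1[s_i=s_j].$$
The identity is the unique Monge map. Coupling opposite signs gives a hard rank-two plan of value $2$.

Inside a block $S\times S$, two independent indices have the same sign with probability at least $\frac12$. The average cost of the block is therefore at least $3-\zeta-2/|S|$. Sum this bound with weights $|S|/n$. ∎

*Proof of Corollary 4.6.* For the algorithm, choose a rational $\Delta$ with $2\varepsilon<\Delta-\operatorname{gap}(\mathcal C)\le3\varepsilon$, and let $L=\lceil1/\varepsilon\rceil$. The matrix $D_{ij}=L+C_{ij}$ satisfies (1).

Put $\rho=1+\Delta/L$. A nonempty $\rho$-shattered set has $s\ge L$, so it is shattered with additive margin $\Delta$. Hence $v_\rho(D)$ is bounded. Apply Theorem 4.2 with $p=1$ and accuracy $\varepsilon^2$. If $c^*\le1+\varepsilon$ is the rank-$K$ optimum for $C$, then
$$L+\langle C,P\rangle\le(1+\varepsilon^2)(1+\Delta/L)(L+c^*)=L+c^*+\Delta+O(\varepsilon).$$

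For the lower bound, let $0<\Delta<\operatorname{gap}(\mathcal C)$ and let $\zeta$ be small. By pigeonhole, arbitrarily large sets are shattered with margin $\Delta$ at thresholds lying in one interval of length $\zeta$. Lemma A.7 then gives two rational values, at least $\Delta-O(\zeta)$ apart, such that every matrix with these values is a valid input.

Put the lower value on the close pairs of Lemma A.8 and the higher value elsewhere. The two cases of Theorem 2.1 then differ in value by at least $\Delta-O(\zeta+\theta)-o(1)$. ∎

### A.4 Shattering ratios by class of cost

We prove Proposition 4.3. Throughout, $\rho>1$ and the threshold is scaled to $s=1$. If $v_\rho(\mathcal M)=\infty$, then every finite bipartite graph can be realized with its edges at distance at most $1$ and its cross non-edges at distance greater than $\rho$.

**Hilbert space and negative type.** Let $x_1,\dots,x_v$ be $\rho$-shattered, with $v$ even. Put the origin at the witness that is near all of them, so that $\|x_i\|\le1$. Pair up the indices, and independently give each pair opposite random signs $\sigma_i$.

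Let $y_\sigma$ be the witness that is far exactly where $\sigma_i=1$. Then $\|y_\sigma\|\le2$. Since $\sum_i\sigma_i=0$,
$$\frac v2(\rho^2-1)\le\mathbb E\sum_i\sigma_i\|x_i-y_\sigma\|^2=-2\,\mathbb E\Big\langle\sum_i\sigma_ix_i,\,y_\sigma\Big\rangle\le4\sqrt{2v}.$$
Thus $v\le128/(\rho^2-1)^2$. The square root of a metric of negative type is Hilbertian, so those metrics also have ratio $1$.

**$L_q$ spaces.** Krivine and Maurey (1981) proved that for bounded sequences in $L_q$, $1\le q<\infty$, the two iterated limits of $\|x_i-y_j\|$ along ultrafilters agree.

If $v_\rho=\infty$, there are arbitrarily long finite sequences with $\|x_i-y_j\|\le1$ for $i\le j$ and $\|x_i-y_j\|>\rho$ for $i>j$. After translation they lie in a ball of radius $2$. An ultraproduct of $L_q$ spaces is an $L_q$ space. It then contains infinite bounded sequences for which one iterated limit is at most $1$ and the other is at least $\rho$, a contradiction.

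**Doubling metrics.** A $\rho$-shattered set lies in a unit ball and is $(\rho-1)$-separated. Its size is therefore bounded.

**Minor-free graphs.** Balls in a $K_h$-minor-free graph have VC dimension at most $h-1$ (Bousquet & Thomassé, 2015). For a weighted graph, approximate the lengths by rationals and subdivide the edges. Subdivision creates no $K_h$ minor when $h\ge4$.

**All metrics and snowflakes.** Every $\{1,3\}$-matrix satisfies (1), so the family of all metrics has ratio $3$. Each such matrix occurs in $\ell_\infty$. It also occurs in an unweighted bipartite graph, after adding a row and a column of ones. Raising all distances to the power $\theta$ raises the shattering ratio to the power $\theta$.

**Wasserstein space.** For every finite metric $d$, the metric $\sqrt d$ embeds in $(\mathcal P_2(\mathbb R^3),W_2)$ with distortion arbitrarily close to $1$ (Andoni et al., 2018, Theorem 1). So the ratio is at least $\sqrt3$.

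For the converse we use Ball's (1992) Markov type argument, lifted to measures as in Andoni et al. Suppose $v_\rho=\infty$. Realize a $\Delta$-regular bipartite graph without four-cycles by measures $\mu_z$. Fix an optimal coupling on each edge, and use it in both directions.

Run the stationary random walk $Z_t$ on the graph, and move a point $U_t\sim\mu_{Z_t}$ along these couplings. The chain $(Z_t,U_t)$ is stationary and reversible. Since $1-\lambda^3\le3(1-\lambda)$ on $[-1,1]$, the spectral theorem gives
$$\mathbb E\,W_2^2(\mu_{Z_0},\mu_{Z_3})\le\mathbb E\|U_0-U_3\|^2\le3\,\mathbb E\|U_0-U_1\|^2\le3.$$

With probability $(1-1/\Delta)^2$ the walk does not backtrack, and $Z_3$ is then a non-neighbor of $Z_0$ on the opposite side. Hence $\rho^2(1-1/\Delta)^2\le3$. Incidence graphs of projective planes let $\Delta\to\infty$, so $\rho\le\sqrt3$. ∎
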